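# BOUNDS ON THE LENGTH OF THE EMML AND SMART SEQUENCES THAT DEPEND ONLY ON THE SIZE OF THE SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a nonnegative $I$ by $J$ matrix with column sums one and no zero row, and let $y$ be a positive vector with sum one. The EMML and SMART sequences for $y=Px$ are known to converge, whether or not the system is consistent. We show that the total distance they travel after the first step has a bound independent of the entries of $P$, of the data, and of the positive starting vector. For SMART the bound is $C^J$, with $C$ absolute, for any number of equations. For EMML it is a constant depending on $I$ and $J$, which we do not compute. Exponential growth is unavoidable: on certain consistent systems with $I=2J$, both algorithms travel at least a constant multiple of $2^{J/12}$ from the constant starting vector. For cyclic MART no bound in terms of the size exists. In the consistent case, if $Pz^m\le By$ along the sequence, with $B\ge1$, we bound its quadratic variation by $24B\,KL(x,z^0)$, where $x$ is any nonnegative solution.

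## 1. Introduction.

The "expectation maximization maximum likelihood" algorithm (EMML) entered emission tomography through the 1982 paper of Shepp and Vardi [2]. Its convergence to a minimizer of $KL(y,Px)$ was established in [3,4]; here $KL(a,b)=\sum a_n\log(a_n/b_n)+b_n-a_n$. The "simultaneous multiplicative algebraic reconstruction technique" (SMART), which is the generalized iterative scaling of Darroch and Ratcliff [5], converges to a minimizer of $KL(Px,y)$ [6]. In [1] Byrne proved these two theorems side by side. He also proved that the row-action method MART [7] converges in the consistent case, extending a theorem of Lent [8].

These proofs obtain the limit by compactness and do not say how far the iterates wander before they settle. Later work supplies $O(1/k)$ bounds on the objective; see [9] for SMART. Clerc, Martin, Papadakis and Steidl [10] obtain finite length for EMML when the logarithms of the iterates remain bounded, which excludes limits with zero entries. Arguments of Kurdyka–Łojasiewicz type have also been adapted to Bregman methods that approach the boundary [11,12]. These results on the iterates treat one objective at a time.

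Uniform bounds are known in Euclidean geometry. Steepest descent paths of convex functions have length at most a dimensional constant times their diameter [13,14]. For least squares in $J$ variables the constant has order $\sqrt J$ [14]. These theorems do not apply to cross-entropy, whose geometry degenerates at the boundary of the orthant.

We prove that the EMML and SMART sequences converge absolutely, with a bound that is uniform over all normalized systems of a given size and all positive starting vectors. No assumption is made on rank, consistency or positivity of the limit. For SMART the supremum of the length over all systems with $J$ unknowns is $2^{\Theta(J)}$ (SMART 5 and EMML-SMART 7). For EMML the same lower bound holds, but our upper bound depends also on $I$ and is not explicit (EMML 5). For consistent cyclic MART we bound the quadratic variation in terms of $KL(x,z^0)$ and the largest ratio of reprojected to measured data (MART 3).

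Results are labeled by the algorithm they concern. Section 2 treats EMML and SMART, and Section 3 treats MART.

## 2. The EMML and SMART algorithms.

Throughout, $P\ge0$ has column sums one and no zero row, $y>0$ and $\sum y_i=1$. The last condition is only a choice of units. Inequalities and absolute values of vectors are entrywise, $\|\cdot\|$ is the $\ell^1$ norm, and $\Delta=\{x\ge0:\|x\|=1\}$. For $x>0$ let $x'$ be the next iterate, so that $x^{k+1}=(x^k)'$.

**EMML** $\quad x_j'=x_j\sum_iP_{ij}y_i/(Px)_i,\qquad f(x)=KL(y,Px),\qquad\sigma(x)^2=KL(x',x)$.

**SMART** $\quad x_j'=x_j\exp\sum_iP_{ij}\log\big(y_i/(Px)_i\big),\qquad f(x)=KL(Px,y),\qquad\sigma(x)^2=KL(x,x')$.

Distances are measured by $h(a,b)^2=\sum(\sqrt{a_j}-\sqrt{b_j})^2$. We have $h^2\le KL$, and $\|a-b\|\le2h(a,b)$ when $\|a\|,\|b\|\le1$.

**Definition** The *length* of the sequence is $L=\sum_{k\ge1}h(x^k,x^{k+1})$.

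The first step is left out because multiplying $x^0$ by a positive constant does not change $x^1$.

**EMML-SMART 1** [1] For $x>0$ we have $f(x)-f(x')\ge\sigma(x)^2\ge h(x,x')^2$. For EMML, $\|x'\|=1$. For SMART, $\|x'\|\le1$ and $f(x')\le1$.

*Proof.* All but the last assertion are in [1, §2.3]. In the notation of [1, §2.1], $f(x')\le KL(q(x'),r(x))\le KL(q(0),r(x))=1$. □

We shall use the function $\psi(t)=e^t-1-t$, which satisfies

$$\psi(t)\ge\tfrac13\min(t^2,|t|),\qquad \psi(\pm\lambda t)\le\lambda^2\max(1,e^{-t})\,\psi(t)\quad(0\le\lambda\le1).\tag{2.1}$$

The second inequality follows from $\psi(\pm\lambda t)\le\lambda^2\psi(|t|)$ and $\psi(|t|)\le e^{|t|}\psi(-|t|)$, both seen by comparing power series.

### 2.1. The length of the SMART sequence.

For $S\subseteq\{1,\dots,J\}$ let $z^S$ minimize $f$ over the nonnegative vectors supported in $S$, and put $m_S=f(z^S)$. Optimality along the ray through $z^S$ gives $m_S=1-\|z^S\|$, so $\|z^S\|\le1$. The plan is to show that a short step can be taken only when $f$ is close to one of the $2^J$ numbers $m_S$. This is a statement about near-critical values, in the spirit of Yomdin [15].

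For $p>0$ and $z\ge0$ we have the Pythagorean identity

$$f(z)=f(p)+\langle\nabla f(p),z-p\rangle+KL(Pz,Pp).\tag{2.2}$$

With the seminorm $|v|_p^2=\sum_i(Pv)_i^2/(Pp)_i$,

$$KL(Pz,Pp)\le|z-p|_p^2,\qquad\text{and}\qquad|z-p|_p^2\le8KL(Pz,Pp)\ \text{ if }z\le4p.\tag{2.3}$$

**SMART 2** If $\sigma(p)\le s$ and $|v|\le Ap$, then $|\langle\nabla f(p),v\rangle|\le2s\sqrt{A\|v\|}+3As^2$.

*Proof.* With $w=-\nabla f(p)$ we have $\sigma(p)^2=\sum p_j\psi(w_j)$. By (2.1) and the Cauchy–Schwarz inequality, the indices with $|w_j|\le1$ contribute at most $\sqrt3\,s(\sum v_j^2/p_j)^{1/2}$. The others contribute at most $A\sum_{|w_j|>1}p_j|w_j|\le3As^2$. □

For $0<\rho\le1$ put $\kappa=\kappa(\rho)=(36\cdot25^J/\rho)^2$.

**SMART 3** Let $p>0$, $\|p\|\le1$ and $\sigma(p)\le s\le1/\kappa$. There is a vector $\bar p$ with $0\le\bar p\le2p$ such that, $S$ being its support,

(a) $|f(\bar p)-f(p)|\le\rho s$ and $KL(P\bar p,Pp)\le\rho s$;

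(b) every $z\ge0$ supported in $S$, with $\|z\|\le2$ and $f(z)\le f(\bar p)$, satisfies $z\le\kappa p$;

(c) $f(\bar p)-m_S+KL(Pz^S,Pp)\le\kappa s$.

*Proof.* Put $p^0=p$. Suppose $0\le p^n\le(1+4/\kappa)^np$ with $n\le J$, so that $p^n\le2p$. If (b) holds for $p^n$, stop and take $\bar p=p^n$. Otherwise choose a vector $z$ violating it, and move *away* from $z$ until an entry vanishes:

$$v=\theta(z-p^n),\qquad p^{n+1}=p^n-v,$$

with $\theta>0$ the largest number for which $p^{n+1}\ge0$. Since $z_j>\kappa p_j$ for some $j$, we have $\theta\le2/(\kappa-2)\le4/\kappa$. Hence $p^{n+1}\le(1+4/\kappa)p^n$. The support has become smaller, so the process stops after at most $J$ moves.

In each move $|v|\le p^n\le2p$ and $\|v\|\le16/\kappa$. By SMART 2,

$$|\langle\nabla f(p),v\rangle|\le\epsilon:=18s/\sqrt\kappa.$$

Let $d_n=|p^n-p|_p$. The vector $\tilde p=p^n+v$ lies on the segment from $p^n$ to $z$, so $f(\tilde p)\le f(p^n)$. Also $\tilde p\le4p$. From (2.2) and (2.3),

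$$|\tilde p-p|_p^2\le8KL(P\tilde p,Pp)\le8(d_n^2+\epsilon).$$

Since $p^{n+1}-p=2(p^n-p)-(\tilde p-p)$, it follows that $d_{n+1}^2+\epsilon\le25(d_n^2+\epsilon)$. Therefore

$$KL(P\bar p,Pp)\le25^J\epsilon=\rho s/2,\qquad|\langle\nabla f(p),\bar p-p\rangle|\le J\epsilon\le\rho s/2.$$

With (2.2) this proves (a).

Subtracting two instances of (2.2) gives

$$f(\bar p)-m_S+KL(Pz^S,Pp)=\langle\nabla f(p),\bar p-z^S\rangle+KL(P\bar p,Pp).\tag{2.4}$$

By (b), $z^S\le\kappa p$. So SMART 2 bounds the right side by $2s\sqrt{3\kappa}+3\kappa s^2+\rho s\le\kappa s$. □

Thus $f(p)$ is within $(\kappa+1)s$ of some $m_S$. For most values of $s$ it is much closer.

**Definition** An integer $n\ge0$ is *$\rho$-exceptional* if, for $s=2^{-n}$, there is $p>0$ with $\|p\|\le1$, $\sigma(p)\le s$, and $|f(p)-m_S|>3\rho s$ for every $S$.

**SMART 4** The number of $\rho$-exceptional integers is at most $KJ2^J(\log\kappa)^2$, with $K$ an absolute constant.

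*Proof.* Put $d=\lceil7\log_2\kappa\rceil$ and $N=\lfloor5J\log_2\kappa\rfloor+1$; then $J\le N\le\sqrt\kappa$. To each exceptional $n\ge d$ attach a vector $p$ as in the definition, and $\bar p$, $S$ as in SMART 3. It suffices to show that fewer than $N$ of these integers have the same $S$ and the same residue modulo $d$.

Suppose there are $N$ of them, with data $s_l,p_l,\bar p_l$, ordered so that $s_1\le\kappa^{-7}$ and $s_{l+1}\le\kappa^{-7}s_l$. Put $v_l=\bar p_l-z^S$. By (a), $f(\bar p_l)-m_S>2\rho s_l$, and so (2.4) gives

$$\langle\nabla f(p_l),v_l\rangle\ge\rho s_l.\tag{2.5}$$

For $k>l$, (c) gives $f(\bar p_k)-m_S\le\kappa^{-6}s_l<f(\bar p_l)-m_S$. Hence (b) yields

$$|v_k|\le\kappa p_l\qquad(k\ge l).\tag{2.6}$$

We claim the approximate orthogonality relation

$$|\langle\nabla f(p_l),v_k\rangle|\le3\kappa^{-2}s_l\qquad(k>l).\tag{2.7}$$

Only rows having a positive entry in a column of $S$ contribute, and we sum over these. On such a row $a_i=(Pz^S)_i$ is positive, since otherwise $f$ would have slope $-\infty$ at $z^S$ in that coordinate. Let $b_i=(P\bar p_k)_i$ and $t_i=\log((Pp_l)_i/a_i)\ge-\log\kappa$. Then

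$$\langle\nabla f(p_l),v_k\rangle=D+\sum(b_i-a_i)t_i,\qquad D=\sum(b_i-a_i)\log(a_i/y_i).$$

Optimality of $z^S$ gives $D\ge0$, and

$$D+KL(b,a)=f(\bar p_k)-m_S\le\kappa^{-6}s_l.$$

By (c), $\sum a_i\psi(t_i)\le KL(Pz^S,Pp_l)\le\kappa s_l$. Apply Fenchel's inequality $t(b_i-a_i)\le KL(b_i,a_i)+a_i\psi(t)$ with $t=\pm\lambda t_i$, and use (2.1):

$$\lambda\Big|\sum(b_i-a_i)t_i\Big|\le\kappa^{-6}s_l+\lambda^2\kappa^2s_l.$$

The choice $\lambda=\kappa^{-4}$ proves (2.7).

We finish with the pigeonhole argument of Siegel's lemma. The $2^N$ subset sums of the $v_l$ lie in a cube of side $3N$. That cube is covered by at most $\kappa^{5J}<2^N$ cubes of side $\kappa^{-4}$. So some nontrivial combination $v$ of the $v_l$, with coefficients $0,\pm1$, has $\|v\|\le J\kappa^{-4}\le\kappa^{-7/2}$.

Let $l$ be the first index with a nonzero coefficient. By (2.6), $|v|\le\kappa^{3/2}p_l$, so SMART 2 gives $|\langle\nabla f(p_l),v\rangle|\le3s_l/\kappa$. By (2.5) and (2.7) the same quantity is at least $(\rho-1/\kappa)s_l$. This is impossible, since $\rho>4/\kappa$. □

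We can now prove the main theorem for SMART.

**SMART 5** There is an absolute constant $C$ such that, for every $I$, $P$, $y$ and $x^0>0$,

$$L\le\sum_{k\ge1}\sqrt{KL(x^k,x^{k+1})}\le C^J.$$

*Proof.* For $k\ge1$ we have $\sigma(x^k)^2\le f(x^k)\le1$. Fix $n\ge0$, let $s=2^{-n}$, and let $L_n$ be the sum of those $\sigma(x^k)$ that lie in $(s/2,s]$. The corresponding values $f(x^k)$ are more than $s^2/4$ apart. So those in an interval of length $\ell$ contribute at most $s+4\ell/s$ to $L_n$.

Put $\kappa_1=\kappa(1)$. If $s\le1/\kappa_1$, these values lie within $2\kappa_1s$ of the numbers $m_S$, by SMART 3. If $s>1/\kappa_1$, we use the interval $[0,1]$. In either case

$$L_n\le2^J(s+16\kappa_1).$$

If $n$ is not $\rho$-exceptional, then $L_n\le2^J(s+24\rho)$.

Let $N_i$ be the number of $2^{-i}$-exceptional integers. By SMART 4, $N_i=O(J2^J(J+i)^2)$. Classifying each $n$ by the first $i$, if any, for which it is $2^{-i}$-exceptional, we get

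$$\sum_nL_n\le2^J\Big(2+16\kappa_1N_0+24\sum_{i\ge0}2^{-i}N_{i+1}\Big)\le C^J.\qquad\square$$

### 2.2. The length of the EMML sequence.

For EMML the last term of (2.2) becomes $\sum y_i(Z_i-1-\log Z_i)$, with $Z_i=(Pz)_i/(Pp)_i$. This is unbounded as $Z_i\to0$, so the proof of SMART 3 breaks down. We use instead the method of Kurdyka [16] and D'Acunto and Kurdyka [17], which follows the points of least slope across the level sets. Two additional estimates are needed, because EMML can multiply an entry by an arbitrarily large factor.

In this subsection $C$ denotes constants depending only on $I$ and $J$. "Definable" means definable in the real field with exponentiation, with $P$ and $y$ among the variables. That structure is o-minimal [18], and we use two consequences [19, Chapters 3, 6, 7]:

(i) From a definable family of nonempty sets one can select points definably.

(ii) For a definable family of functions of one variable there is a number $N$ such that the domain of each member splits into at most $N$ points and open intervals, the function being $C^1$ and monotone on each interval.

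Let $X=\{x\in\Delta:x>0,\ \sigma(x)\le1\}$. Write $u=Px$, $g_j=x_j'/x_j$ and $r_{ij}=y_iP_{ij}x_j/u_i$. For positive $x\in\Delta$, each row $i$ has a *leading column* $l$, one with $P_{il}x_l\ge u_i/J$. For that column

$$u_i\le JP_{il},\qquad x_l'\ge r_{il}\ge y_i/J.\tag{2.8}$$

**EMML 2** There are $2J+IJ$ definable functions $b_\nu$, with values in $[0,C]$, such that along any $C^1$ curve in $X$

$$|\dot f|\le C\sigma\sum_\nu|\dot b_\nu|$$

wherever these derivatives exist.

*Proof.* The first $2J$ functions are $\sqrt{x_j}$ and $\sqrt{x_j'}$. We have

$$\dot f=\sum(1-g_j)\dot x_j,\qquad\sigma^2=\sum x_j(g_j\log g_j-g_j+1).$$

If $g_j\le e^2$, then $|1-g_j|\sqrt{x_j}\le4\sigma$. The $j$th term of $\dot f$ is then at most $8\sigma|\frac d{dt}\sqrt{x_j}|$ in absolute value.

If $g_j>e^2$, then

$$x_j'\le\tfrac12x_j'\log g_j\le\sigma^2.\tag{2.9}$$

Differentiating $x_j'=x_jg_j$, and using $r_{ij}\le\min(y_i,x_j')$, we get

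$$|(1-g_j)\dot x_j|\le|g_j\dot x_j|\le2\sigma\Big|\frac d{dt}\sqrt{x_j'}\Big|+\sum_i\min(y_i,\sigma^2)\frac{|\dot u_i|}{u_i}.$$

For $P_{il}>0$ put $v_{il}=y_i\log(eJP_{il}/u_i)$, and let $\mu=\max(y_i,\sigma^2)\le1$. Suppose $l$ is a leading column of row $i$. From (2.8), (2.9) and $u_i\ge P_{il}x_l'/g_l$,

$$0<v_{il}\le y_i\log(eJ^2/y_i)+y_i\log g_l\le y_i\log(e^3J^2/y_i)+2J\sigma^2\le C_0\mu^{3/4},$$

where $C_0$ depends only on $J$.

Let $b_{il}$ be the cube root of the truncation of $v_{il}$ to $[0,C_0+1]$, with $b_{il}=0$ if $P_{il}=0$. For a leading column the truncation is locally inactive, and

$$\frac{|\dot u_i|}{u_i}=\frac{3v_{il}^{2/3}}{y_i}|\dot b_{il}|\le\frac{C\sqrt\mu}{y_i}|\dot b_{il}|.$$

Finally, $\min(y_i,\sigma^2)\sqrt\mu/y_i\le\sigma$. □

**EMML 3** At most $C$ indices $k\ge1$ have $f(x^k)-f(x^{k+1})>1$.

*Proof.* Choose leading columns $l(i)$ at $x^k$, and put $A=\sum y_i\log(y_i/P_{i,l(i)})$. By (2.8),

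$$f(x^k)\ge A-\log J,\qquad f(x^{k+1})\le A+\sum y_i\log(J/y_i)\le A+\log(IJ).$$

So $[f(x^{k+1}),f(x^k)]$ meets $[A-\log J,A+\log(IJ)]$. There are at most $J^I$ possible values of $A$, and the intervals $[f(x^{k+1}),f(x^k)]$ have disjoint interiors. □

For $t\in f(X)$ let $\tau(t)=\inf\{\sigma(x):x\in X,\ f(x)=t\}$. This function is definable.

**EMML 4** $\int_{f(X)}dt/\tau(t)\le C$.

*Proof.* By (i), choose $x(t)\in X$ with $f(x(t))=t$ and $\sigma(x(t))<\tau(t)+\epsilon$, definably in $t,P,y$ and $\epsilon>0$. By (ii), $f(X)$ consists of at most $C$ points and open intervals, on which $x(t)$ is $C^1$ and each $b_\nu(x(t))$ is $C^1$ and monotone. On these intervals EMML 2 gives

$$\frac1{\tau+\epsilon}\le C\sum_\nu|\dot b_\nu|.$$

The $b_\nu$ are bounded, so the integral of the right side is at most $C$. Let $\epsilon\to0$. □

**EMML 5** There is a constant $C(I,J)$ such that $L\le C(I,J)$ for every $P$, $y$ and $x^0>0$.

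*Proof.* Put $t_k=f(x^k)$ and $\sigma_k=\sigma(x^k)$. A step has length at most $\min(\sigma_k,\sqrt2)$, so we may ignore the steps with $\sigma_k=0$ and any $C$ others. By EMML 3 we may then assume $x^k\in X$.

By (ii), split $f(X)$ into at most $C$ points and intervals $(\alpha,\beta)$ on which $\tau$ is monotone. Since $\tau\le1$, EMML 4 gives $\beta-\alpha\le C$. The decreasing sequence $t_k$ leaves each piece at most once. It remains to consider the steps with $\alpha<t_{k+1}<t_k<\beta$. For these,

$$\sigma_k\le\frac{t_k-t_{k+1}}{\sigma_k}\le\frac{t_k-t_{k+1}}{\tau(t_k)}.$$

If $\tau$ is nondecreasing, the sum of the right sides is at most $\int_\alpha^\beta dt/\tau$.

If $\tau$ is nonincreasing, put $d_k=\beta-t_k$. When $d_{k+1}\le2d_k$,

$$\sigma_k\le\int_{d_k}^{d_{k+1}}\frac{dr}{\tau(\beta-r/2)},$$

and these terms add up to at most $2\int_\alpha^\beta dt/\tau$. When $d_{k+1}>2d_k$ we use $\sigma_k\le\sqrt{d_{k+1}}$. These bounds grow geometrically, and their sum is at most $4\sqrt{\beta-\alpha}$. □

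**Comment** However the indices $k\ge1$ are cut into consecutive blocks, at most $2L/\epsilon$ blocks contain two iterates that are $\epsilon$ or more apart in $\ell^1$. SMART 5 and EMML 5 bound this number uniformly. No uniform *rate* of convergence of the iterates exists. In the system of MART 4 below, each fixed iterate of either algorithm tends to the starting vector as $\gamma\to0$, while the solution does not move.

### 2.3. Long sequences in the consistent case.

We shall make both algorithms follow a regularization path that has $N$ zigzags of size about $N^{-1/2}$, using only $O(\log N)$ unknowns. Regularization paths of infinite length are known for general convex functions [20]. Paths with exponentially many pieces are known for quadratic programs [21]. The first lemma adapts the folding of polygons used by Ben-Tal and Nemirovski [22] and by Fiorini, Rothvoß and Tiwary [23].

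Let $\pi(d)$ be $1$ for odd $d$ and $0$ for even $d$.

**LEMMA 2.1.** *Let $N=2^n$. For all large $M$ there are nonnegative vectors $a(k),w(l,c)\in\mathbb R^{6n}$ such that, for $1\le k,l\le N$ and $0\le c\le\frac12$,*

$$M^{-2(k-l)}-1+2(k-l)-c\,\pi(k-l)=\langle a(k),w(l,c)\rangle.$$

*Proof.* By taking convex combinations it suffices to treat $c\in\{0,\frac12\}$. The left side is $M^{l-k}t_c(k-l)$, where

$$t_c(d)=M^{-d}+(2d-1-c\pi(d))M^d.$$

Let $T_m$ have rows $k$, columns $(l,\epsilon,c)$ and entries $t_c(\epsilon(k-l))$, for $1\le k,l\le2^m$ and $\epsilon=\pm1$. We show by induction that, for large $M$, $T_m$ is a sum of $6m$ nonnegative matrices of rank at most one. We have $T_0=0$.

Put $k^*=2^m+1-k$. Fold the upper half of the indices onto the lower half by $k\mapsto k^*$ and $(l,\epsilon,c)\mapsto(l^*,-\epsilon,c)$. Subtract from each entry of $T_m$ the entry of $T_{m-1}$ at the folded indices. The difference vanishes when $k$ and $l$ are in the same half. The rest consists of two copies of the block

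$$E(k;l,\epsilon,c)=t_c(\epsilon(k-l))-t_c(\epsilon(k^*-l)),\qquad l\le2^{m-1}<k.$$

It suffices to write $E$ as a sum of three nonnegative matrices of rank at most one.

As a function of $k$, each column of $T_m$ is a combination of the functions $F(k)$ and $F(k^*)$, where $F(k)$ is $M^k$, $kM^k$ or $(-M)^k$. So the columns of $E$ are combinations of the three differences $F(k)-F(k^*)$, and $E$ has rank at most three.

Let $\tilde E$ have entries $M^{l-k}E(k;l,\epsilon,c)$. Since $|k^*-l|<k-l$, as $M\to\infty$ these entries tend to

$$1\quad(\epsilon=-1),\qquad2(k-l)-1-c\pi(k-l)\quad(\epsilon=1).$$

If $m\le2$, the block has at most two rows and is eventually positive, which is enough.

Let $m\ge3$. Each limiting column is an affine function of the point $(\alpha,\beta)=(k-2^{m-1}-1,\pi(k))$. It is either $1$, or $2\alpha+q-c\beta$, or $2\alpha+q-c(1-\beta)$, with $q\ge1$. All these functions are positive at the vertices $(-\frac18,-\frac18)$, $(-\frac18,\frac98)$, $(R,\frac12)$ of a triangle. For large $R$ that triangle contains our points in its interior. Barycentric coordinates therefore factor the limit as $UW$, with $U$ and $W$ positive and of inner dimension three. Both have rank three, since the points are not collinear and the columns span all affine functions.

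Let $U^+$ and $W^+$ be left and right inverses of $U$ and $W$. Then $\tilde U=\tilde EW^+\to U$, so $\tilde U$ eventually spans the column space of $\tilde E$. Thus $\tilde E=\tilde U\tilde W$, with $\tilde W=(U^+\tilde U)^{-1}U^+\tilde E\to W$. Both factors are positive for large $M$. □

Now let $\mathcal L$ be a subspace of $\mathbb R^J$ containing $\mathbf 1=(1,\dots,1)$. Let $b\ge0$ be a nonzero vector with $\langle b,x\rangle=0$ for some $x\in\mathcal L\cap\Delta$. For $s\ge0$ denote by $\hat x(s)$ the minimizer over $\mathcal L\cap\Delta$ of

$$\Phi_s(x)=s\langle b,x\rangle+\sum x_j\log x_j.$$

It is unique, positive and continuous in $s$.

**EMML-SMART 6** Given $0<s_1<\dots<s_N$ and $\epsilon>0$, there is a consistent system with $P>0$ and $I=2J$ on which both algorithms, started at $\mathbf 1/J$, pass within $\epsilon$ of $\hat x(s_1),\dots,\hat x(s_N)$, in that order, at indices $k\ge1$.

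*Proof.* Let $G$ be a $J-1$ by $J$ matrix with kernel $\mathcal L$. For $\mu>0$ let $b_1,\dots,b_J$ be $b$ and the rows of $\sqrt\mu\,G$, and put $Q(x)=\frac12\sum_i\langle b_i,x\rangle^2$. For small $\gamma>0$ define

$$P_{(i,\pm),j}=\frac{1\pm\gamma b_{ij}}{2J},\qquad y_{(i,\pm)}=\frac1{2J}.$$

The system is consistent by the hypothesis on $b$.

At $x\in\Delta$ the EMML and SMART multipliers of $x_j$ are, up to $O(\gamma^4)$,

$$1-\frac{\gamma^2}J(\partial_jQ-2Q)\qquad\text{and}\qquad1-\frac{\gamma^2}J(\partial_jQ-Q).$$

The SMART step ignores the scale of $x$. So every SMART iterate has sum $1+O(\gamma^2)$ and may be normalized. Both schemes are then Euler approximations, with step $\gamma^2/J$, of

$$\dot x_j=-x_j(\partial_jQ-\langle x,\nabla Q\rangle),\qquad x(0)=\mathbf 1/J.$$

They converge to its solution uniformly on bounded time intervals as $\gamma\to0$. It suffices to treat this solution for large $\mu$.

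Put $s(t)=\int_0^t\langle b,x\rangle$. The vector $\log x(t)+s(t)b$ lies in the span of $\mathbf 1$ and the rows of $G$. So $x(t)$ minimizes $\Phi_{s(t)}$ over $\{x\in\Delta:Gx=Gx(t)\}$. Since $Q$ decreases along the solution, $Gx(t)=O(\mu^{-1/2})$ uniformly in $t$.

Suppose that $x(t)\to\bar x$ and $s(t)\to\bar s$ along some sequence of pairs $(\mu,t)$ with $\mu\to\infty$. Then $\bar x\in\mathcal L\cap\Delta$. For positive $u\in\mathcal L\cap\Delta$, the vector $u+x(t)-\bar x$ is eventually a competitor of $x(t)$, so $\Phi_{\bar s}(\bar x)\le\Phi_{\bar s}(u)$. Such $u$ are dense, and hence $\bar x=\hat x(\bar s)$.

By compactness, $x(t)-\hat x(s(t))\to0$ uniformly over the times with $s(t)\le s_N$. On $[0,s_N]$ the function $\langle b,\hat x(s)\rangle$ has a positive minimum. So, for large $\mu$, $s(t)$ reaches $s_N$ in finite time. □

**EMML-SMART 7** For every $J\ge13$ there is a consistent system with $P>0$ and $I=2J$ on which both algorithms, started at $\mathbf 1/J$, satisfy

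$$2L\ge\sum_{k\ge1}\|x^{k+1}-x^k\|\ge2^{J/12}/128.$$

*Proof.* Let $n=\lfloor(J-7)/6\rfloor$, $N=2^n$ and $\theta=1/(16\sqrt N)$. Take $M>1$ and $a(k)$ from Lemma 2.1. For $1\le k\le N$ put

$$u_k=\tfrac14+\tfrac k{4N},\qquad v_k=(-1)^k\theta,\qquad\eta(k)=M^{-2k}-M^{-2N},$$

$$\xi(k)=\tfrac14(1+u_k,\,1-u_k,\,1+v_k,\,1-v_k).$$

A direct calculation gives

$$\langle\log\xi(l),\xi(k)-\xi(l)\rangle=\lambda_l\big(2(k-l)-c_l\pi(k-l)\big),$$

where $\lambda_l=\operatorname{artanh}(u_l)/(16N)\ge1/(64N)$ and $c_l=\theta\operatorname{artanh}(\theta)/\lambda_l\le\frac12$. Put $s_l=\lambda_lM^{2l}$, an increasing sequence, and $\phi_l=s_l\eta(l)+\langle\log\xi(l),\xi(l)\rangle$.

Append to $a(k)$ one nonnegative entry so that $\eta(k)+\sum_ja_j(k)$ equals a constant $A$. Then append zeros to reach length $J-6$. By Lemma 2.1 there are vectors $w_l\ge0$ such that

$$s_l\eta+\langle\log\xi(l),\xi\rangle=\phi_l\sum\xi_j+\langle a,w_l\rangle,\qquad\eta+\sum a_j=A\sum\xi_j\tag{2.10}$$

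hold at each $(\xi(k),\eta(k),a(k))$. By linearity they hold on the span $V$ of these vectors.

For small $\omega>0$ take

$$\mathcal L=\{(\xi,\omega\eta,\omega a,0)+\beta\mathbf 1:(\xi,\eta,a)\in V,\ \beta\in\mathbb R\},\qquad\langle b,x\rangle=x_5/\omega+x_J/\omega^2.$$

The vector $(\xi(l),\omega\eta(l),\omega a(l),0)/(1+\omega A)$ lies in $\mathcal L\cap\Delta$. For $l=N$ it is orthogonal to $b$. The value of $\Phi_{s_l}$ there tends to $\phi_l$ as $\omega\to0$.

Write $\hat x(s_l)$ in terms of $(\xi,\eta,a,\beta)$, and let $\tilde\xi$ be its first four entries. Since $\langle b,\hat x(s_l)\rangle$ stays bounded, $0\le\beta=O(\omega^2)$. Hence $a_j\ge-\beta/\omega=-O(\omega)$. The second identity in (2.10) gives $(1+\omega A)\sum\xi_j+J\beta=1$. So $\sum\xi_j\to1$, and all entries after the fourth tend to zero. The first identity now yields

$$\phi_l+o(1)\ge s_l\eta+\sum\tilde\xi_j\log\tilde\xi_j\ge\phi_l+KL(\tilde\xi,\xi(l))-o(1).$$

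Therefore $\tilde\xi\to\xi(l)$.

We have $\|\xi(l+1)-\xi(l)\|\ge\theta$. Fix $\omega$ small and apply EMML-SMART 6 with $\epsilon$ small. The $\ell^1$ length is then at least $(N-1)\theta/2\ge\sqrt N/64\ge2^{J/12}/128$. □

## 3. The MART algorithm.

Let $z^0>0$. At step $k$ MART uses the row $i=i(k)=k\,(\mathrm{mod}\ I)+1$ and sets

$$z_j^{k+1}=z_j^k\exp(P_{ij}\delta_k),\qquad\delta_k=\log\big(y_i/(Pz^k)_i\big).\tag{3.1}$$

We keep the normalizations of Section 2.

### 3.1. MART in the consistent case.

Let $x\ge0$ satisfy $y=Px$, and put $\epsilon_k=KL(x,z^k)-KL(x,z^{k+1})$.

**MART 1** [1] We have $\epsilon_k\ge KL(y_i,(Pz^k)_i)=y_i\psi(-\delta_k)$. For every $w\ge0$,

$$KL(w,z^k)-KL(w,z^{k+1})=\epsilon_k+\delta_k\big((Pw)_i-y_i\big).\tag{3.2}$$

*Proof.* The left side of (3.2) equals $\delta_k(Pw)_i-\sum_jz_j^k(e^{P_{ij}\delta_k}-1)$. Compare with the case $w=x$, and use $e^{P_{ij}\delta}-1\le P_{ij}(e^\delta-1)$. □

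Let $B\ge1$ be such that $Pz^k\le By$ for all $k$. Such a number always exists. Indeed $KL(x,z^0)\ge KL(x,z^k)\ge\frac12\|z^k\|-1$, so one may take

$$B=2\big(1+KL(x,z^0)\big)\max_{i,j}P_{ij}/y_i.$$

**MART 2** Consider at most $I$ consecutive steps, and let $V_j=\sum_k|\sqrt{z_j^{k+1}}-\sqrt{z_j^k}|$ over these steps. Then $\sum_jV_j^2\le B\sum_k\epsilon_k$.

*Proof.* The $k$th term of $V_j$ is at most $P_{ij}\sqrt{z_j^k}\,c_k$, where $c_k=e^{\delta_k/2}-1$ if $\delta_k\ge0$ and $c_k=|\delta_k|/2$ otherwise. No row is repeated and the column sums are one. So the Cauchy–Schwarz inequality gives

$$\sum_jV_j^2\le\sum_k(Pz^k)_{i(k)}\,c_k^2.$$

If $\delta_k\ge0$, the $k$th term is $h(y_i,(Pz^k)_i)^2\le\epsilon_k$. If $\delta_k<0$, it is at most $By_i\delta_k^2/4\le B\epsilon_k$. □

The next theorem is a cross-entropy counterpart of Sakai's inequality for orthogonal projections [24]. The idea of comparing with a stretch in which little progress is made comes from there.

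**MART 3** For all $m<n$,

$$h(z^m,z^n)^2\le24B\big(KL(x,z^m)-KL(x,z^n)\big).$$

Consequently $\sum_\nu h(z^{m_\nu},z^{m_{\nu+1}})^2\le24B\,KL(x,z^0)$ for every increasing sequence of indices $m_\nu$.

*Proof.* Let $E=\sum_{k=m}^{n-1}\epsilon_k$ and $q=\lfloor(n-m)/I\rfloor$. If $q=0$, use MART 2. Otherwise there are $I$ consecutive steps between $m$ and $n$ with $\sum\epsilon_k\le E/q$. Let $w$ be the iterate at which they begin.

If row $i$ is used at step $k$ of this stretch, Minkowski's inequality gives

$$\Big(\sqrt{(Pw)_i}-\sqrt{(Pz^k)_i}\Big)^2\le\sum_jP_{ij}V_j^2.$$

With MART 1 and MART 2 this yields $h(Pw,y)\le2\sqrt{BE/q}$. Put $\rho_i=|(Pw)_i/y_i-1|$. Then $\rho_i\le B$ and

$$\sum_iy_i\rho_i^2\le(1+\sqrt B)^2h(Pw,y)^2\le16B^2E/q.$$

By MART 1 and (2.1), treating $|\delta_k|\le1$ and $|\delta_k|>1$ separately, every step satisfies

$$y_i|\delta_k|\rho_i\le3B\epsilon_k+\frac{y_i\rho_i^2}{4B}.$$

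Each row occurs at most $2q$ times between $m$ and $n$. Telescoping (3.2) in both directions from $w$, we obtain

$$KL(w,z^m)+KL(w,z^n)\le E+3BE+8BE\le12BE.$$

The result follows from $h^2\le KL$ and the triangle inequality for $h$. □

**Remark** MART 3 shows that $\{z^m\}$ is a Cauchy sequence, without the compactness argument of [1]. The constant involves neither $I$, nor $J$, nor the conditioning of $P$. The exponent two cannot be lowered.

**MART 4** Let $0<p<2$. There are consistent systems with $I=J=2$, $B=2$, and fixed $x$ and $z^0$, for which $\sum_k\|z^{k+1}-z^k\|^p$ is arbitrarily large.

*Proof.* Let $P$ have rows $(\frac12+\gamma,\frac12-\gamma)$ and $(\frac12-\gamma,\frac12+\gamma)$, with $\gamma>0$ small. Let $x=(\frac34,\frac14)$, $y=Px$ and $z^0=(\frac12,\frac12)$. With $\ell_k=\log\|z^k\|$ we have

$$\delta_k=-\ell_k+O(\gamma),\qquad\ell_{k+1}=\ell_k+\big(\tfrac12+O(\gamma)\big)\delta_k.$$

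Hence $\ell_k$ and $\delta_k$ are $O(\gamma)$ uniformly in $k$, and $B=2$ is admissible.

Both entries move in the same direction at each step, so $\|z^{k+1}-z^k\|$ is comparable to $|\delta_k|$. Also $\epsilon_k\le\delta_k(y_i-(Pz^k)_i)=O(\delta_k^2)$. The solution is unique, so $z^k\to x$ by [1], and $\sum\epsilon_k=KL(x,z^0)>0$. Therefore $\sum|\delta_k|^p$ is at least a constant multiple of $\gamma^{p-2}$. □

Several questions remain. For SMART we have not determined the base of the exponential. For EMML we do not know whether the bound in EMML 5 can be made independent of $I$. For MART we do not know whether $B$ can be replaced by a function of $I$ and $J$.
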